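# How far the exponential estimate for Ornstein–Uhlenbeck processes extends to Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a real Ornstein–Uhlenbeck process and $E$ a separable Banach space. Let $b\colon[0,1]\times\mathbb R\to E$ and $h\colon[0,1]\to\mathbb R$ be Borel with $\|b\|_\infty\le1$ and $\|h\|_\infty\le\delta$. If $E$ is a Hilbert space, then $\int_0^1 b(t,Z_t+h(t))-b(t,Z_t)\,dt$ is known to have Gaussian tails of order $\delta$. We show that in general the optimal order is $\delta^{2-2/p+o(1)}$, where $p$ is the supremum of the Rademacher types of $E$. Under type 2 it is at most a multiple of $\delta\log(1/\delta)$, and for every $\gamma<1$ we construct a space of type 2 in which it is at least a multiple of $\delta\log^\gamma(1/\delta)$. The order $\delta$ holds for time-independent $b$ and $h$ exactly when $E$ has type 2. It holds in $L^2(0,1;E)$ exactly when $E$ has martingale type 2, and it holds in a non-reflexive space.

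## 1 Introduction

Let $E\ne\{0\}$ be a separable real Banach space and $B$ a real Brownian motion. For $\lambda\ge0$ let $Z^\lambda$ solve
$$dZ^\lambda_t=-\lambda Z^\lambda_t\,dt+dB_t,\qquad Z_0^\lambda=0 .$$
For bounded Borel maps $b\colon[0,1]\times\mathbb R\to E$ and $h\colon[0,1]\to\mathbb R$ put
$$S^\lambda(b,h):=\int_0^1 b(t,Z^\lambda_t+h(t))-b(t,Z^\lambda_t)\,dt,\qquad S:=S^0,$$
$$\omega_E(\delta):=\sup\{\mathbb E\|S(b,h)\|:\ \|b\|_\infty\le1,\ \|h\|_\infty\le\delta\},\qquad D(E):=\sup_{\delta>0}\frac{\omega_E(\delta)}\delta .$$

Throughout, $(\varepsilon_k)$ are independent symmetric signs. The space $E$ has *type* $p$ if $\mathbb E\|\sum\varepsilon_kv_k\|\le C(\sum\|v_k\|^p)^{1/p}$ for all finite sequences in $E$. We write $p_E$ for the supremum of these $p\in[1,2]$. It has *martingale type* 2 if $\mathbb E\|\sum\xi_k\|^2\le C\sum\mathbb E\|\xi_k\|^2$ for all martingale differences. By Pisier's theorem it suffices to test this on dyadic martingales, and the property is equivalent to the existence of an equivalent 2-uniformly smooth norm ([Pis75], [Pis16, Chapter 10]).

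Davie [Dav07] proved the estimate
$$\mathbb E\exp\big(\alpha\,\|S^\lambda(b,h)\|^2/\|h\|_\infty^2\big)\le3\qquad\text{for }\|b\|_\infty\le1 \tag{1.1}$$
for $E=\mathbb R$ and $\lambda=0$. Shaposhnikov [Sha14] reproved it by time reversal. Wresch [Wre16, Proposition 2.1] obtained its differential form for Hilbert spaces $E$ and $\lambda>0$. Lê [Le21] treated additive functionals with values in spaces of non-trivial martingale type by stochastic sewing. The last three arguments rest on martingale inequalities in $E$, and we know of no earlier lower bounds in terms of the geometry of $E$.

Here we ask for which $E$ the estimate (1.1) is true, and by how much it can fail. Proposition 2.2 shows that it always holds with $\omega_E(\|h\|_\infty)$ in place of $\|h\|_\infty$, and with nothing of smaller order. So (1.1) is equivalent to $D(E)<\infty$. We prove the following.

1. We have $\omega_E(\delta)=\delta^{2-2/p_E+o(1)}$ as $\delta\to0$. If $E$ has type 2, then $\omega_E(\delta)\le C\delta\log(1/\delta)$ for $\delta\le1/2$ (Corollary 2.4).
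2. For every $\gamma<1$ there is a space of type 2 with $\omega_E(\delta)\ge c\,\delta\log^\gamma(1/\delta)$ for $\delta\le 1/2$ (Theorem 3.5). This is the main result. It shows that type 2 does not imply (1.1) and that the power of the logarithm in 1. cannot be lowered.
3. For time-independent $b$ and $h$, the estimate (1.1) is equivalent to type 2 (Theorem 2.5).
4. The estimate (1.1) holds in $L^2(0,1;E)$ if and only if $E$ has martingale type 2 (Theorem 2.6).
5. The estimate (1.1) holds in a non-reflexive space (Theorem 3.6).

Hence (1.1) lies strictly between type 2 and martingale type 2. Unlike both, it is not inherited by $L^2(0,1;E)$. Item 5 contrasts with Markov type, which is also obtained by time reversal [NPSS06] and which, when non-trivial, forces superreflexivity [Ope26]. We do not know whether $\gamma=1$ is attained in 2., and we give no intrinsic description of the spaces with $D(E)<\infty$.

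Non-reflexive spaces of type 2 go back to James [Jam78]. The space in 5. is of the kind introduced by Pisier and Xu [PX87], and Section 3 follows their scheme of greedy approximation and interpolation. For 2. we carry this scheme to a tree which branches in both time and space, using the heavy–light decomposition of [ST83]. Section 4 transfers the results to Hilbert space-valued processes shifted along an eigenvector.

## 2 Exponential estimate

A prime denotes the derivative in $x$. By a *test function* we mean a smooth, compactly supported $b$ whose range spans a finite-dimensional space.

**Lemma 2.1.**

(a) $\omega_E(K\delta)\le2K\omega_E(\delta)$ for $K\ge1$.

(b) If $b$ is uniformly Lipschitz in $x$ and differentiable in $x$ outside a fixed countable set, then $\mathbb E\|\int_0^1b'(t,B_t)\,dt\|\le D(E)\|b\|_\infty$.

(c) If $\mathbb E\|\int_0^1b'(t,B_t)\,dt\|\le K\|b\|_\infty$ for all test functions, then $D(E)\le K$.

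**Proof.** For $n=\lceil K\rceil$ we have $S(b,h)=\sum_{i<n}S(b_i,h/n)$, where $b_i(t,x)=b(t,x+ih(t)/n)$. This gives (a). For (b), divide $S(b,\delta)$ by $\delta$ and let $\delta\to0$.

Since $B_t$ has a density, $S(b,h)$ is continuous in $L^1$ under bounded a.e. convergence of $b$. In (c) we may therefore assume that $b$ is a test function, and then that $h$ is smooth. In that case $S(b,h)=\int_0^1\!\int_0^1 b_\theta'(t,B_t)\,dt\,d\theta$ with $b_\theta(t,x)=h(t)b(t,x+\theta h(t))$. ∎

The passage from one moment to Gaussian tails in the next proof is the John–Nirenberg argument. It was applied to Davie's estimate in [Le22].

**Proposition 2.2.** There is an absolute constant $\alpha>0$ such that for all $E$, $\lambda\ge0$, $\delta>0$, $\|b\|_\infty\le1$ and $\|h\|_\infty\le\delta$
$$\mathbb E\exp\Big(\alpha e^{-6\lambda}\frac{\|S^\lambda(b,h)\|^2}{\omega_E(\delta)^2}\Big)\le3 .$$
Conversely, the supremum of $\mathbb E\|S^\lambda(b,h)\|$ over these $b$ and $h$ is at least $\frac12e^{-3\lambda}\omega_E(\delta)$.

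**Proof.**

**Step 1: $\lambda=0$.** Extend $b$ and $h$ by zero to $t>1$. Let $V_t$ be the integral defining $S(b,h)$, taken over $[0,t]$, and put $K=2\omega_E(\delta)$. Let $\tau$ be a stopping time and $\ell\in\,]0,1]$ be $\mathcal F_\tau$-measurable. The strong Markov property, scaling and Lemma 2.1(a) give
$$\mathbb E\big[\|V_{\tau+\ell}-V_\tau\|\,\big|\,\mathcal F_\tau\big]\le\ell\,\omega_E(\delta/\sqrt\ell)\le K\sqrt\ell. \tag{2.2.1}$$

Fix $n\ge1$ and set $\tau_0=0$. Let $\tau_{k+1}$ be the first time after $\tau_k$ at which $\|V_t-V_{\tau_k}\|=4K/\sqrt n$, or $\tau_k+1/n$ if this comes earlier. Apply (2.2.1) on $[\tau_k,\tau_k+1/n]$ and on $[\tau_{k+1},\tau_k+1/n]$. This yields
$$\mathbb E\big[\|V_{\tau_{k+1}}-V_{\tau_k}\|\,\big|\,\mathcal F_{\tau_k}\big]\le2K/\sqrt n .$$
Thus $\tau_{k+1}-\tau_k=1/n$ with conditional probability at least $1/2$. The Azuma–Hoeffding inequality gives $\mathbb P[\tau_{4n}<1]\le e^{-n/2}$. Hence $\mathbb P[\|V_1\|>16K\sqrt n]\le e^{-n/2}$ for all $n$, which implies the claim.

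**Step 2: $\lambda>0$.** Put
$$a(t)=e^{-\lambda t}\Big(\frac{e^{2\lambda}-1}{2\lambda}\Big)^{1/2}\in[e^{-\lambda},e^\lambda],\qquad u(t)=\int_0^ta(s)^{-2}ds .$$
Then $u(1)=1$, and $Z^\lambda$ has the law of $(a(t)B_{u(t)})_t$. So $S^\lambda(b,h)$ has the law of $S(\tilde b,\tilde h)$, where
$$\tilde b(u(t),x)=a(t)^2b(t,a(t)x),\qquad\tilde h(u(t))=h(t)/a(t).$$
This correspondence is bijective. It changes the two sup norms by factors of at most $e^{2\lambda}$ and $e^\lambda$, respectively. Both assertions now follow from Step 1 and Lemma 2.1(a). ∎

Define $R_E(n):=\sup\{\mathbb E\|\sum_{k\le n}\varepsilon_kv_k\|:\|v_k\|\le1\}$.

**Theorem 2.3.** There are absolute constants $c,C>0$ such that for all $E$, all integers $J\ge0$ and $\delta=2^{-J/2}$
$$c\,\delta\,2^{-J/2}R_E(2^J)\ \le\ \omega_E(\delta)\ \le\ C\delta\sum_{j=0}^J2^{-j/2}R_E(2^j).$$

**Proof.**

**Upper bound.** Let $\mathcal G_j=\sigma(B_{k2^{-j}}:k\le2^j)$. For a dyadic interval $I=[u,v]$ of length $2^{-j}$, let $X_I$ be the part of $S(b,h)$ coming from $I$.

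Given $\mathcal G_j$, the variable $B_t$ with $t\in I$ is Gaussian with variance $\sigma_t^2=(t-u)(v-t)/|I|$. A shift of size at most $\delta$ changes its density by at most $\sqrt{2/\pi}\,\delta/\sigma_t$ in $L^1$. Since $\int_I\sigma_t^{-1}dt=\pi|I|^{1/2}$, we get
$$\|\mathbb E[X_I|\mathcal G_j]\|\le3\delta2^{-j/2}.$$

Consequently the variables $\mathbb E[X_I|\mathcal G_{j+1}]-\mathbb E[X_I|\mathcal G_j]$, $|I|=2^{-j}$, have norm at most $8\delta2^{-j/2}$. Given $\mathcal G_j$ they are independent and centred. By symmetrisation,
$$\mathbb E\big\|\mathbb E[S|\mathcal G_{j+1}]-\mathbb E[S|\mathcal G_j]\big\|\le16\,\delta\,2^{-j/2}R_E(2^j).$$
In the same way, $\|X_I\|\le2|I|$ gives $\mathbb E\|S-\mathbb E[S|\mathcal G_J]\|\le8\cdot2^{-J}R_E(2^J)$. Adding these bounds and $\|\mathbb E[S|\mathcal G_0]\|\le3\delta$ proves the upper bound.

**Lower bound.** Let $n=2^J$ and $\|v_k\|\le1$. On the $k$-th interval $I_k$ of length $1/n$ put $b(t,x)=\varepsilon_kv_k\cos(\pi x/\delta)$, with signs independent of $B$. Then
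$$S(b,\delta)=-2\sum_k\varepsilon_k\zeta_kv_k,\qquad\zeta_k=\int_{I_k}\cos(\pi B_t/\delta)\,dt .$$
By the Markov property and scaling,
$$n\,\mathbb E|\zeta_k|\ge\min_y\mathbb E\Big|\int_0^1\cos(\pi(y+B_t))\,dt\Big|>0,$$
because the last expectation is continuous, periodic and positive in $y$. Symmetry, Jensen's inequality and the contraction principle give
$$\mathbb E\Big\|\sum\varepsilon_k\zeta_kv_k\Big\|=\mathbb E\Big\|\sum\varepsilon_k|\zeta_k|v_k\Big\|\ge\min_k\mathbb E|\zeta_k|\cdot\mathbb E\Big\|\sum\varepsilon_kv_k\Big\| . \tag{2.3.1}$$
For some choice of the signs the expectation over $B$ is at least this large. ∎

**Corollary 2.4.** Let $0<\delta\le1/2$. If $E$ has type $p<2$, then $\omega_E(\delta)\le C\delta^{2-2/p}$. If $E$ has type 2, then $\omega_E(\delta)\le C\delta\log(1/\delta)$. In every case $\omega_E(\delta)\ge c\,\delta^{2-2/p_E}$. Here $C$ depends on $E$ and $p$.

**Proof.** Type $p$ gives $R_E(n)\le Cn^{1/p}$. On the other hand $R_E(n)\ge cn^{1/p_E}$. For $p_E=2$ this is Khinchin's inequality. For $p_E<2$ it holds because $E$ contains the spaces $\ell_{p_E}^n$ almost isometrically [MP76]. Now apply Theorem 2.3 and the monotonicity of $\omega_E$. ∎

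**Theorem 2.5.** Fix $\lambda\ge0$. The estimate (1.1) holds with some $\alpha>0$ for all time-independent $b$ and all constants $h\ne0$ if and only if $E$ has type 2.

**Proof.**

**Step 1: Type 2 suffices.** We use Talagrand's comparison theorem [Tal14, Chapter 2] in the following form. Let $X$ and $G$ be random vectors in a finite-dimensional normed space, with $G$ centred Gaussian. If $\mathbb Ee^{f(X)}\le\mathbb Ee^{f(G)}$ for all linear $f$, then $(\mathbb E\|X\|^2)^{1/2}\le C\,\mathbb E\|G\|$, with $C$ absolute.

Let $b$ be a time-independent test function with $\|b\|_\infty\le1$, and let $N_t=\int_0^tb(B_s)\,dB_s$. By Itô's formula,
$$\int_0^1b'(B_t)\,dt=2\int_0^{B_1}b(x)\,dx-2N_1 .$$
Let $L$ be the local time of $B$, and let $\tau_K$ be the first time at which $|B_t|$ or $\sup_xL^x_t$ reaches $K$. Up to time $\tau_K$, the quadratic variation of $f(N)$ is at most $K\int_{-K}^Kf(b(x))^2dx$. This is the variance of $f(G)$ for $G=\sqrt K\int_{-K}^Kb(x)\,dW_x$, where $W$ is another Brownian motion. The comparison theorem and type 2 give
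$$(\mathbb E\|N_{1\wedge\tau_K}\|^2)^{1/2}\le C_EK .$$
All moments of $\sup_xL_1^x$ are finite [BY82], so $\mathbb P[\tau_K<1]\le CK^{-6}$. Therefore
$$\mathbb E\|N_1\|\le\sum_{K\ge1}C_EK\,\mathbb P[\tau_{K-1}<1]^{1/2}\le C_E' .$$

As in Lemma 2.1(c), we get $\mathbb E\|S(b,h)\|\le C_E''|h|$ for all time-independent Borel $b$ with $\|b\|_\infty\le1$. This class is invariant under translation and scaling, so Step 1 of Proposition 2.2 applies and proves (1.1) for $\lambda=0$. For $\lambda>0$, the law of $Z^\lambda$ has the density
$$\exp\Big(-\tfrac\lambda2(B_1^2-1)-\tfrac{\lambda^2}2\int_0^1B_t^2\,dt\Big)\le e^{\lambda/2}$$
with respect to that of $B$. Decreasing $\alpha$ completes this step.

**Step 2: Type 2 is necessary.** Write $Z=Z^\lambda$. Letting $h\to0$ in (1.1) shows that $\mathbb E\|\int_0^1b'(Z_t)\,dt\|\le C\|b\|_\infty$ for time-independent test functions.

Take a smooth $\beta\not\equiv0$ with support in $]0,1[$ and $0\le\beta\le1$. Put $\beta_k(x)=\beta(nx-k)$ for $0\le k<n$. Then
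$$\zeta_k:=\int_0^1\beta_k'(Z_t)\,dt=2\int_0^{Z_1}\beta_k\,dx+2\lambda\int_0^1\beta_k(Z_t)Z_t\,dt-2\int_0^1\beta_k(Z_t)\,dB_t .$$
The transition density of $Z$ over a time $t\le1$ is at most $Ct^{-1/2}$. The density of $Z_t$ is bounded below on $[0,1]$ for $t\in[1/2,1]$. So the first two terms are $O(1/n)$ in $L^1$. The last has second moment at least $c/n$ and fourth moment at most $C/n^2$. By Hölder's inequality, $\mathbb E|\zeta_k|\ge cn^{-1/2}$ for large $n$.

Applying (2.3.1) with $b=\sum\varepsilon_k\beta_kv_k$ gives $R_E(n)\le C\sqrt n$. This implies type 2 by a standard argument: repeat each $v_k/\|v_k\|$ about $N\|v_k\|^2$ times and let $N\to\infty$. The central limit theorem yields $\mathbb E\|\sum g_kv_k\|\le C(\sum\|v_k\|^2)^{1/2}$ for standard Gaussian $g_k$, and hence the same bound for signs. ∎

The remaining lower bounds read a dyadic martingale off the digits of $B_t$. Lacunary encodings of this kind are familiar from [Bou83] and [MTX06]. For an even integer $M\ge2$ and $j\ge0$ set
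$$d(x)=(-1)^{\lfloor x\rfloor},\qquad d_j(x)=d(M^jx),\qquad\phi_j(x)=\operatorname{dist}(M^jx,2\mathbb Z)\in[0,1].$$
Then $\phi_j'=M^jd_j$ off a countable set, and $\phi_j$ vanishes at every jump of $d_0,\dots,d_{j-1}$. So the product of $\phi_j$ with any function of these earlier digits is Lipschitz, and it is differentiated as if that function were constant.

The density of $M^jB_s$ modulo 1 is at most $1+s^{-1/2}$. Hence for $0<s\le t$
$$\mathbb P[d_j(B_t)\ne d_j(B_s)]\le2(1+s^{-1/2})M^j\sqrt{t-s}. \tag{2.1}$$

**Theorem 2.6.** $D(L^2(0,1;E))<\infty$ if and only if $E$ has martingale type 2. In that case also $D(E)<\infty$.

**Proof.**

**Step 1: Sufficiency.** This is the argument of [Sha14]. For test functions it gives
$$\int_0^1b'(t,B_t)\,dt=\int_0^1b(t,B_t)\frac{B_t}t\,dt-\int_0^1b(t,B_t)\,dB_t-\int_0^1b(1-t,B_{1-t})\,d\hat B_t, \tag{2.6.1}$$
where $\hat B$ is a Brownian motion in the filtration of $(B_{1-t})_t$. Under martingale type 2, each term has expected norm at most $C\|b\|_\infty$. So $D(E)<\infty$ by Lemma 2.1(c). The same applies to $L^2(0,1;E)$, which inherits martingale type 2.

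**Step 2: Encoding a martingale.** Assume $D:=D(L^2(0,1;E))<\infty$. Let $f_k=\sum_{j\le k}\varepsilon_jv_j(\varepsilon_1,\dots,\varepsilon_{j-1})$, $k\le J$, be a dyadic martingale with $\sum_j\|v_j\|^2\le1$ everywhere. Write $v_j[x]=v_j(d_1(x),\dots,d_{j-1}(x))$ and define
$$b(t,x)(s)=\sum_{j=1}^JM^j\,\mathbf 1\{0\le t-s\le M^{-2j}\}\,\phi_j(x)\,v_j[x].$$
The Gram matrix of the functions $s\mapsto M^j\mathbf 1\{0\le t-s\le M^{-2j}\}$ has entries at most $M^{-|i-j|}$. So $\|b\|_\infty\le\sqrt3$. For $s\le1/2$, the function $F=\int_0^1b'(t,B_t)\,dt$ equals
$$F(s)=\sum_{j=1}^JM^{2j}\int_s^{s+M^{-2j}}d_j(B_t)\,v_j[B_t]\,dt .$$

Fix $s\in\,]0,1/2]$ and let $M\to\infty$. By (2.1), replacing $v_j[B_t]$ with $v_j[B_s]$ changes $F(s)$ by $o(1)$ in $L^1$. After this replacement, the conditional expectation given $B_s$ is
$$\sum_j\psi(M^jB_s)\,v_j[B_s],\qquad\psi(y)=\int_0^1\mathbb E\,d(y+B_u)\,du .$$
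The vector $(M^jB_s\bmod2)_{1\le j\le J}$ converges in law to independent uniform variables $U_j$, since its non-trivial Fourier coefficients tend to zero.

We have $\psi(y+1)=-\psi(y)$, so $\mathbb E[\psi(U_j)\,|\,d(U_j)]=\kappa_0\,d(U_j)$ with $\kappa_0=\frac12\int_0^2\psi(y)d(y)\,dy$. The constant $\kappa_0$ is positive because the heat semigroup on the circle has positive Fourier multipliers. Two applications of Jensen's inequality give
$$\liminf_{M\to\infty}\mathbb E\|F(s)\|\ge\kappa_0\,\mathbb E\|f_J\| .$$
By Fatou's lemma and Lemma 2.1(b), $\mathbb E\|f_J\|\le K:=2\sqrt3D/\kappa_0$.

**Step 3: Extrapolation.** We use Burkholder's good-$\lambda$ argument. For an arbitrary dyadic martingale let $f^*=\max_k\|f_k\|$, and let $s_k=(\sum_{j\le k}\|v_j\|^2)^{1/2}$, which is predictable. Fix $u>0$ and $\eta\le1$, and let $\sigma$ be the first $k$ with $\|f_k\|>u$.

Apply Step 2 and Doob's inequality, conditionally at time $\sigma$, to the martingale with differences $\mathbf 1\{\sigma<j,\ s_j\le\eta u\}\,\varepsilon_jv_j$. This gives
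$$\mathbb P[f^*>3u,\ s_J\le\eta u]\le K\eta\,\mathbb P[f^*>u].$$
Choose $\eta\le1/(18K)$ and integrate against $2u\,du$. We obtain $\mathbb E(f^*)^2\le18\eta^{-2}\,\mathbb Es_J^2$, so $E$ has martingale type 2. ∎

## 3 Spaces of type 2 built on trees

We use two kinds of finite rooted trees $\mathcal T$. Each node $Q$ carries an interval $I_Q\subseteq[0,1[$ of length $m_Q$.

- The *chain* $\{0,\dots,J\}$, with every interval equal to $[0,1[$.
- The tree $\mathcal T(M,J)$. Let $\mathcal I_j$ be the partition of $[0,1[$ into intervals of length $M^{-2j}$. The nodes of level $j\le J$ are the pairs $(I,e)$ with $I\in\mathcal I_j$ and $e\in\{\pm1\}^j$. For $j<J$, the children of $(I,e)$ are the nodes $(I',(e,\pm1))$ with $I'\in\mathcal I_{j+1}$ and $I'\subset I$.

The root is $o$ and the parent of $Q$ is $\hat Q$, with $\hat o=o$. Every node counts as a descendant of itself. An *antichain* is a set in which no node is a proper descendant of another.

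Two children of one node that have the same interval are *rivals*. A *piece* is a non-empty connected set $P$ of nodes containing no two rivals. Its top node is $P^*$, and $m_P$ means $m_{P^*}$; we use the same convention for other quantities. The nodes of an antichain within a piece have disjoint intervals.

A *mass* is a map $\nu\colon\mathcal T\to\,]0,\infty[$ such that $\nu_Q$ is at least the sum of $\nu$ over the children of $Q$. An antichain of descendants of $Q$ then has total mass at most $\nu_Q$. Set
$$\rho_Q=\frac12\Big(\frac{\nu_Q}{m_Q}+\frac{\nu_{\hat Q}}{m_{\hat Q}}\Big),\qquad w_Q=m_Q\sqrt{\rho_Q}.$$

Let $q\ge4$ and let $z$ be a map from $\mathcal T$ to a Banach space. Put $z(P)=\sum_{Q\in P}z_Q$ and
$$\Phi_q(z,\nu)=\max_{\mathcal P}\sum_{P\in\mathcal P}m_P\rho_P\Big(\frac{\|z(P)\|}{w_P}\Big)^q,\qquad\|z\|_q=\inf_{\nu_o=1}\Phi_q(z,\nu)^{1/q}.$$
The maximum runs over all families $\mathcal P$ of disjoint pieces. Note that $\Phi_q$ decreases when $\nu$ increases. On a chain $\nu\equiv1$ is therefore optimal, and $\|z\|_q$ is the $q$-variation of the partial sums of $z$. No constant in this section depends on the tree.

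**Lemma 3.1.**

(a) $\|\cdot\|_q$ is a norm on $\mathbb R^{\mathcal T}$; we call this space $V_q$. If a piece $P$ contains $o$, then $|z(P)|\le\|z\|_q$.

(b) Suppose that $p=2$ and $\mu$ is the counting measure on a finite set, or that $p=4$ and $\mathcal T$ is a chain. Then every $f\colon\mathcal T\to L^p(\mu)$ satisfies $\|f\|_q\le\|f\|_{L^p(\mu;V_q)}$.

(c) If $1/q=(1-\theta)/q_0+\theta/q_1$ with $0<\theta<1$ and $q_0,q_1\ge4$, then $\|z\|_q\le\sqrt2\,\|z\|_{q_0}^{1-\theta}\|z\|_{q_1}^\theta$.

**Proof.** By homogeneity, $\|z\|_q^2=\inf\{\nu_o:\Phi_q(z,\nu)\le\nu_o\}$. Each summand of $\Phi_q$ equals $m_P^{1-q}u^{q/2}\rho_P^{1-q/2}$ with $u=\|z(P)\|^2$. This is a subadditive function of $(u,\rho_P)$, and $\rho$ is linear in $\nu$. Adding masses therefore proves (b) for $p=2$. For $p=4$, (b) is Minkowski's inequality.

The case $p=2$ and the inequality $(a+a')^2\le a^2/t+a'^2/(1-t)$ give
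$$\|z+z'\|_q^2\le\|z\|_q^2/t+\|z'\|_q^2/(1-t),\qquad0<t<1 .$$
Optimising in $t$ yields the triangle inequality. Families consisting of one piece give definiteness and the rest of (a).

For (c), apply Hölder's inequality with the average of two masses that are nearly optimal for $q_0$ and $q_1$. Halving a mass multiplies $\Phi_{q_i}^{1/q_i}$ by at most $\sqrt2$. ∎

Fix a mass $\nu$. In each pair of rivals call the one of smaller mass *light*, breaking ties arbitrarily. Delete the edges between light nodes and their parents, and call the resulting connected sets *components*. Let $H(Q)$ be the set of descendants of $Q$ in the component of $Q$. It is a piece with top $Q$.

The next lemma controls all pieces by the sets $H(Q)$ alone.

**Lemma 3.2.** There is an absolute constant $C$ such that the following holds. If $q\ge4$ and $z\in\mathbb R^{\mathcal T}$ vanishes outside $\mathcal C\subseteq\mathcal T$, then
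$$\Phi_q(z,\nu)\le C^q\sum_{Q\in\mathcal C}m_Q\rho_Q\,g_Q^q,\qquad\text{where }g_Q:=\frac{|z(H(Q))|}{w_Q}.$$

**Proof.** Fix a piece $P$.

**Step 1: Generations.** Split $P$ into its non-empty intersections $R$ with the components. Each $R$ is a piece. Its *generation* is the number of light nodes on the path from $P^*$ to $R^*$, not counting $P^*$. The tops of one generation form an antichain in $P$, so their intervals are disjoint.

Consider the light nodes of $P$ whose parent lies in a given $R$. Neither they nor their rivals belong to $R$. So together with their rivals they form an antichain below $R^*$, and their own total mass is at most $\nu_R/2$. By induction,
$$\sum_{R\text{ of generation }n}\nu_R\le2^{-n}\nu_P . \tag{3.2.1}$$

**Step 2: Telescoping.** Let $\mathcal A_R$ be the set of topmost nodes of $\mathcal C\cap R$. Let $\mathcal A_R'$ consist of the nodes of $(\mathcal C\cap H(R^*))\setminus R$ whose nearest proper ancestor in $\mathcal C$ lies in $R$. Both sets are antichains in the piece $H(R^*)$, and
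$$z(R)=\sum_{Q\in\mathcal A_R}z(H(Q))-\sum_{Q\in\mathcal A'_R}z(H(Q)). \tag{3.2.2}$$

**Step 3: A weak type bound.** Let $\mathcal A$ be the union of the sets $\mathcal A_R$, or the union of the sets $\mathcal A_R'$, over all $R$ of generation $n$. Its nodes have disjoint intervals inside $I_P$. We claim that for $0<\beta\le1/2$
$$\sum_{Q\in\mathcal A}m_Q\rho_Q^\beta\le4\cdot2^{-n\beta}m_P\rho_P^\beta . \tag{3.2.3}$$

This is clear if $\mathcal A=\{P^*\}$. Otherwise, every node of $\mathcal A$ is a proper descendant of a top of generation $\max(n-1,0)$. By (3.2.1), these tops have total mass at most $N:=2^{2-n}m_P\rho_P$.

Among their descendants, take the topmost nodes with $\nu/m>u$. These form an antichain, so their lengths add up to at most $N/u$. If $Q\in\mathcal A$ and $\rho_Q>u$, then $Q$ or $\hat Q$ has $\nu/m>u$, so $Q$ descends from one of these nodes. Consequently
$$\sum_{Q\in\mathcal A,\ \rho_Q>u}m_Q\le\min(m_P,N/u).$$
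Integration against $\beta u^{\beta-1}du$ gives the bound $m_P^{1-\beta}N^\beta/(1-\beta)$, which proves (3.2.3).

**Step 4: Summation.** Let $\Sigma_P$ be the sum of $m_Q\rho_Qg_Q^q$ over those $Q\in\mathcal C$ which lie in $P$ or whose nearest proper ancestor in $\mathcal C$ lies in $P$. Define $\beta$ by $\beta(1-1/q)=1/2-1/q$. Hölder's inequality and (3.2.3) give
$$\sum_{Q\in\mathcal A}g_Qw_Q\le\Sigma_P^{1/q}\Big(\sum_{Q\in\mathcal A}m_Q\rho_Q^\beta\Big)^{1-1/q}\le4\cdot2^{-n/4}\,\Sigma_P^{1/q}\,m_P^{1-1/q}\rho_P^{1/2-1/q}.$$
Sum over $n$ and use (3.2.2). We obtain $m_P\rho_P(|z(P)|/w_P)^q\le C^q\Sigma_P$. In a family of disjoint pieces, each node of $\mathcal C$ contributes to at most two of the sums $\Sigma_P$. ∎

**Lemma 3.3.** Let $z$ take values in a Banach space and let $\Phi_q(z,\nu)\le1$. Then $z=\sum_{k\in\mathbb Z}z^k$, where $z^k$ vanishes outside a set $\mathcal C_k$ and
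$$\sum_{Q\in\mathcal C_k}m_Q\rho_Q\le2^{(k+1)q+1},\qquad\|z^k(H(Q))\|\le2^{1-k}w_Q\quad\forall Q\in\mathcal T .$$

**Proof.** Fix $\eta>0$ and select nodes, working from the leaves to the root. At the node $Q$, let $P_Q$ be $H(Q)$ with the sets $H(Q')$ removed for all previously selected $Q'\in H(Q)$. Select $Q$ if $\|z(P_Q)\|>\eta w_Q$.

The pieces $P_Q$ of the selected nodes are disjoint. So the sum of $m_Q\rho_Q$ over these nodes is at most $\eta^{-q}$.

Put $y^\eta_Q=z(P_Q)$ for selected $Q$, and $y^\eta_Q=0$ otherwise. Then $(z-y^\eta)(H(Q))$ vanishes if $Q$ is selected and equals $z(P_Q)$ if it is not. In both cases its norm is at most $\eta w_Q$. Thus $y^\eta\to z$ as $\eta\to0$, while $y^\eta=0$ for large $\eta$. Take $z^k=y^{2^{-k-1}}-y^{2^{-k}}$. ∎

Fix $r>4$. For $4<q<2r$ define $\theta(q)$ by $1/q=(1-\theta(q))/4+\theta(q)/(2r)$. Let
$$E_{\mathcal T}:=(V_4,V_{2r})_{\theta(r),4}$$
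be the real interpolation space. By Lemma 3.1(a) and the basic properties of real interpolation, every piece $P$ containing $o$ satisfies
$$c_r|z(P)|\le\|z\|_{E_{\mathcal T}}\le C_r\|z\|_4^{1-\theta(r)}\|z\|_{2r}^{\theta(r)} . \tag{3.1}$$

**Proposition 3.4.** Let $p$, $\mu$ and $\mathcal T$ be as in Lemma 3.1(b). Let $T\colon L^p(\mu)\to L^{2r}(\Omega)$ be a bounded linear operator. Acting coordinatewise, $T$ maps $L^p(\mu;E_{\mathcal T})$ to $L^4(\Omega;E_{\mathcal T})$ with norm at most $C_r\|T\|$. In particular, the type 2 constant of $E_{\mathcal T}$ is bounded in terms of $r$ alone.

**Proof.** Assume $\|T\|=1$ and put $Y_a=L^4(\Omega;V_a)$ for $a\in\{4,2r\}$.

**Step 1: A weak estimate.** Let $4<q<2r$ and $\|f\|_{L^p(\mu;V_q)}<1$. By Lemma 3.1(b) there is a deterministic mass with $\nu_o=1$ such that $z=Tf\colon\mathcal T\to L^{2r}(\Omega)$ satisfies $\Phi_q(z,\nu)\le1$.

Decompose $z$ by Lemma 3.3, and apply Lemma 3.2 to $z^k$ at each point of $\Omega$. For $a\in\{4,2r\}$ this gives $\mathbb E\|z^k\|_a^a\le C2^{-ka}2^{kq}$, and so $\|z^k\|_{Y_a}\le C2^{k(q/a-1)}$. Hence for all $n\in\mathbb Z$
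$$\Big\|\sum_{k<n}z^k\Big\|_{Y_4}\le C2^{n(q/4-1)},\qquad\Big\|\sum_{k\ge n}z^k\Big\|_{Y_{2r}}\le C2^{n(q/(2r)-1)} .$$
Choosing $n$ with $2^{n(q/4-q/(2r))}$ comparable to $t$, we get $K(t,z;Y_4,Y_{2r})\le Ct^{\theta(q)}$.

By Lemma 3.1(c) and [BL76, Section 3.5], the space $A_q:=(V_4,V_{2r})_{\theta(q),1}$ embeds into $V_q$. Therefore
$$T\colon L^p(\mu;A_q)\to(Y_4,Y_{2r})_{\theta(q),\infty}$$
is bounded.

**Step 2: Interpolation.** Take $4<q_0<r<q_1<2r$, and choose $\eta$ with $\theta(r)=(1-\eta)\theta(q_0)+\eta\theta(q_1)$. Apply the functor $(\cdot,\cdot)_{\eta,4}$ to Step 1. The $K$-functional of a couple $(L^p(X_0),L^p(X_1))$ is equivalent to the $L^p$ norm of the pointwise $K$-functional.

By this fact, Minkowski's inequality (as $p\le4$) and the reiteration theorem [BL76, Theorem 3.5.3], $L^p(\mu;E_{\mathcal T})$ embeds into the interpolated domain. By reiteration and Fubini's theorem, the interpolated target is $(Y_4,Y_{2r})_{\theta(r),4}=L^4(\Omega;E_{\mathcal T})$.

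For the last assertion take $T\colon\ell_2^n\to L^{2r}(\Omega)$, $Ta=\sum a_k\varepsilon_k$, and use Khinchin's inequality. ∎

**Theorem 3.5.** For every $\gamma<1$ there are a separable Banach space $E$ of type 2 and a constant $c>0$ such that
$$\omega_E(\delta)\ge c\,\delta\log^\gamma(1/\delta),\qquad0<\delta\le1/2 .$$

**Proof.** Choose $r>4$ with $1-1/r>\gamma$. Put
$$\kappa:=\min_y\mathbb E\Big(\int_0^1d(y+B_t)\,dt\Big)^2 .$$
The expectation is continuous, periodic and positive in $y$, so $\kappa>0$. For $J\ge1$ let $M=M_J$ be the smallest even integer with $M\ge36J/\kappa$, and let $E_J=E_{\mathcal T(M,J)}$. The $\ell^2$-sum $E$ of the spaces $E_J$ has type 2 by Proposition 3.4.

Fix $J$. Let $I_j(t)$ be the interval of $\mathcal I_j$ containing $t$, and put
$$Q_j(t,x)=\big(I_j(t),(d_0(x),\dots,d_{j-1}(x))\big).$$
For a node $Q$ of level $j<J$ define $u_Q\in\mathbb R^{\mathcal T}$ as follows. It equals $\sigma M^{-j-2}$ at each child of $Q$ whose last sign is $\sigma$, and it vanishes elsewhere. Set
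$$b(t,x)=\sum_{j=0}^{J-1}\phi_j(x)\,u_{Q_j(t,x)} .$$

**Step 1: The size of $b$.** Fix $(t,x)$ and write $z=b(t,x)$ and $Q_j=Q_j(t,x)$. The nodes $Q_0,\dots,Q_J$ form a branch. Average its indicator function with any mass of root value 1. The result is a mass with $\nu_o=1$ for which $\rho\ge M^{2j}/4$ at $Q_j$ and at all children of $Q_j$. Only two kinds of pieces can have $z(P)\ne0$.

- If $P^*=Q_j$, then $|z(P)|\le M^{-j-1}+\sum_{i\ge j}M^{-i}\le3M^{-j}$. Such a piece contributes at most $6^q$ to $\Phi_q$.
- If $P^*$ is a child of $Q_j$ off the branch, then $|z(P)|\le M^{-j-2}$. Such a piece contributes at most $2^qM^{-2}$, and there are fewer than $2M^2$ such tops for each $j$.

Disjoint pieces have different tops. Hence $\|z\|_q\le CJ^{1/q}$ for all $q\ge4$, and (3.1) gives
$$\|b\|_\infty\le C_rJ^{1/r}. \tag{3.5.1}$$

**Step 2: A piece that follows the path.** For $I\in\mathcal I_{j+1}$ put $\sigma_I=d_j(B_{\inf I})$. The nodes
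$$\big(I_j(t),(\sigma_{I_1(t)},\dots,\sigma_{I_j(t)})\big),\qquad0\le j\le J,\quad t\in[0,1[,$$
form a random piece $P$ containing $o$. Outside the first interval of $\mathcal I_{j+1}$ we have $\inf I_{j+1}(t)\ge t/2$. So (2.1) gives
$$\int_0^1\mathbb P\big[d_j(B_t)\ne\sigma_{I_{j+1}(t)}\big]\,dt\le\frac9M . \tag{3.5.2}$$

For $I\in\mathcal I_j$ let $a_I$ and $\bar\sigma_I$ be the averages over $t\in I$ of $d_j(B_t)$ and of $\sigma_{I_{j+1}(t)}$, respectively. A node $Q$ with interval $I$ satisfies $M^ju_Q(P)=\bar\sigma_I\mathbf 1\{Q\in P\}$. Therefore $F=\int_0^1b'(t,B_t)\,dt$ satisfies
$$F(P)=\sum_{j=0}^{J-1}\int_0^1d_j(B_t)\,\bar\sigma_{I_j(t)}\,\mathbf 1\{Q_j(t,B_t)\in P\}\,dt .$$

Consider the $j$-th term. By (3.5.2), dropping the indicator changes its expectation by at most $9j/M$. Replacing $\bar\sigma_I$ with $a_I$ then changes it by at most $18/M$. What remains is $\sum_{I\in\mathcal I_j}|I|\,\mathbb Ea_I^2$, which is at least $\kappa$ by the Markov property and scaling. Thus
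$$\mathbb E\,F(P)\ge J(\kappa-18J/M)\ge\kappa J/2 .$$

**Step 3: Finite shifts.** Let $\delta\le M^{-J}$. The function $x\mapsto b'(t,x)(P)$ is bounded by $J$ and is constant between the points of $M^{1-J}\mathbb Z$. The interval $[B_t,B_t+\delta]$ contains such a point with probability at most $(1+t^{-1/2})/M$. Hence
$$\mathbb E\,\big|\delta^{-1}S(b,\delta)(P)-F(P)\big|\le6J/M\le\kappa/6 .$$
Together with Step 2, (3.1) and (3.5.1), this yields
$$\omega_E(\delta)\ge\omega_{E_J}(\delta)\ge c_r\,\delta\,J^{1-1/r}\qquad\text{for }\delta\le M_J^{-J}.$$

Since $M_J\le CJ$, for small $\delta$ we can take $J\ge c\log(1/\delta)/\log\log(1/\delta)$. The inequality $1-1/r>\gamma$ then proves the claim for small $\delta$. For the remaining $\delta$ it follows from the monotonicity of $\omega_E$. ∎

**Theorem 3.6.** There is a separable non-reflexive Banach space $E$ with $D(E)<\infty$. For this space $D(L^2(0,1;E))=\infty$.

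**Proof.**

**Step 1: The space.** Fix $r>4$ and let $E_J=E_{\mathcal T}$ for the chain $\{0,\dots,J\}$. Truncation to an initial segment is a contraction on each $V_q$. So the spaces $E_J$ are isometrically nested. Let $E$ be the completion of their union.

By (3.1), the unit vectors $e_i$ and the functionals $f_k(z)=\sum_{i\le k}z_i$ are bounded. The two iterated limits of $f_k(e_i)=\mathbf 1\{i\le k\}$ differ, so $E$ is not reflexive. In particular $E$ has no equivalent uniformly smooth norm, and $D(L^2(0,1;E))=\infty$ by Theorem 2.6.

**Step 2: A scalar estimate.** Let $\mu=(1+x^2)^{-1}dt\,dx$ on $[0,1]\times\mathbb R$. For scalar test functions put $T\beta=\int_0^1\beta'(t,B_t)\,dt$. We show that $T$ extends to a bounded operator from $L^4(\mu)$ to $L^{2r}(\Omega)$.

Let $\|\beta\|_{L^4(\mu)}\le1$ and put $f=(1+x^2)^{-5/8}|\beta|^{5/2}$. Then $f$ has norm at most 1 in $L^{8/5}(dt\,dx)$. The heat kernel belongs to $L^{8/3}(]0,1[\times\mathbb R)$, so
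$$\sup_{s,x}\mathbb E\int_s^1f(t,x+B_{t-s})\,dt\le C .$$
Expanding the power and using the Markov property gives Khasminskii's bound $\mathbb E(\int_0^1f(t,B_t)\,dt)^k\le k!\,C^k$. Since $\sup_{t\le1}|B_t|$ has all moments, every moment of
$$Y=\Big(\int_0^1|\beta(t,B_t)|^{5/2}dt\Big)^{2/5}$$
is bounded independently of $\beta$.

In (2.6.1), both stochastic integrals have quadratic variation at most $Y^2$. The remaining term is at most $Y(\int_0^1|B_t/t|^{5/3}dt)^{3/5}$ in absolute value, and the second factor has all moments by Minkowski's inequality. The Burkholder–Davis–Gundy inequality now shows that $T$ is bounded.

**Step 3: Conclusion.** The measure $\mu$ is finite. Proposition 3.4 with $p=4$ therefore gives
$$\mathbb E\Big\|\int_0^1b'(t,B_t)\,dt\Big\|\le C_r\|b\|_\infty$$
for all test functions with values in some $E_J$. Truncation extends this to all $E$-valued test functions. Lemma 2.1(c) completes the proof. ∎

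## 4 A concentration of measure result

Let $Z^A$ be the $H$-valued Ornstein–Uhlenbeck process of [Wre16], with $Ae_i=\lambda_ie_i$ and natural filtration $(\mathcal F_t)$. Its coordinates are independent and have the laws of the processes $Z^{\lambda_i}$.

**Corollary 4.1.** Let $0\le s<u\le1$ and $\ell=u-s$. Let $b\colon[s,u]\times H\to E$ be Borel with $\|b\|_\infty\le1$. Let $h_1,h_2\colon[s,u]\to H$ be Borel maps whose difference takes values in $\mathbb Re_i$ and has norm at most $\delta$. Then for all $\eta\ge0$
$$\mathbb P\Big[\Big\|\int_s^ub(t,Z^A_t+h_1(t))-b(t,Z^A_t+h_2(t))\,dt\Big\|>\eta\,\ell\,\omega_E(\delta/\sqrt\ell)\ \Big|\ \mathcal F_s\Big]\le3\exp\big(-\alpha e^{-6\lambda_i\ell}\eta^2\big).$$

**Proof.** Condition on $\mathcal F_s$ and on all coordinates other than the $i$-th. The process
$$t\longmapsto\ell^{-1/2}\big\langle Z^A_{s+\ell t}-e^{-\ell tA}Z^A_s,\,e_i\big\rangle$$
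then has the law of $Z^{\ell\lambda_i}$. The remaining terms and $h_2$ can be absorbed into $b$. Now apply Proposition 2.2 and Markov's inequality. ∎

All lower bounds above persist for $Z^A$, since $b$ may be taken to depend on the $i$-th coordinate alone.

**Remark 4.2.** Some dependence on $\lambda_i$ is unavoidable, even for Hilbert space-valued $b$. Take $b(t,x)=c\operatorname{sign}(x_i)e_1$ with $c=\min(1,\lambda_1^{-1/2}e^{-\lambda_1})$, and $h=\lambda_i^{-1/2}e_i$. The $i$-th coordinate of $Z_t^A$ has variance at most $1/(2\lambda_i)$. So the mean of $\int_0^1b(t,Z^A_t+h)-b(t,Z^A_t)\,dt$ has norm at least $c/2$, whereas $|h|_H\to0$ as $i\to\infty$. The uniformity over all directions stated in [Wre16, Theorem 2.3] therefore fails. That theorem is not used in this article.
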